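# The Price of Convexity in Learning with Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cortes, DeSalvo and Mohri learn a classifier $h$ together with a rejector $r$ by minimizing a convex function of $(yh(x),r(x))$ over two kernel classes with unpenalized offsets. We determine what this approach can achieve in the scenario that motivates it: one hyperplane cuts off a region of purely random labels, and another classifies the remaining points perfectly. Suppose both margins equal $\gamma$, the dimension is unrestricted, and the goal is a small constant excess loss. Then $O(1/\gamma^2)$ examples suffice statistically. We prove that the convex approach needs $(1/\gamma)^{\Omega(1/\sqrt\gamma)}$ examples, for every convex loss of this form and all dot-product kernels, even if its rejector is afterwards replaced by the best possible one. The exponent is tight up to a constant factor, and it is attained by a confidence-based algorithm that learns no rejector. In contrast, we give a kernel perceptron that needs only $(1/\gamma)^{O(\log(1/\gamma))}$ examples and kernel evaluations.

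**Keywords:** rejection, abstention, convex surrogates, kernels, lower bounds

## 1 Introduction

We study binary classification in which the learner may decline to predict, at a fixed cost. This option should be most useful when part of the input space is hopelessly noisy and the rest is easy. One would like the learner to find the noisy part, set it aside, and fit a classifier to what remains.

Chow [1970] described the optimal rule for a known distribution. Bartlett and Wegkamp [2008] gave a convex surrogate for rules that reject when the classifier's score is small. Cortes, DeSalvo and Mohri [2024], henceforth CDM, observed that the noisy region need not lie near the decision boundary, and proposed learning a separate rejector. They derived jointly convex surrogates, kernel algorithms, and dimension-free margin bounds in which the complexities of the two functions add. In their synthetic experiment, labels are random on one side of a line and linearly separable on the other.

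Their guarantees do not give a rate of convergence to the Bayes loss on such data. The calibration results concern all measurable functions, the realizable consistency theorem assumes a target that never rejects, and the margin bounds are relative to the surrogate loss. Later work gave consistency guarantees for non-convex surrogates [Mozannar et al., 2023, Mao et al., 2024]. Mozannar et al. also proved that finding a good pair of halfspaces is NP-hard in the related problem of learning to defer. These results leave open whether a better convex loss or a richer kernel would suffice.

Without rejection, convex losses over linear functions are known to be sensitive to noise [Long and Servedio, 2010, Ben-David et al., 2012, Diakonikolas et al., 2019]. The closest work to ours is that of Daniely et al. [2014]. They proved that efficient kernel methods with a fixed convex loss have approximation ratio $\tilde\Omega(1/\gamma)$ for agnostically learning $\gamma$-margin halfspaces. We borrow the shape of their hard distribution (two nearby clean atoms of unequal mass, plus random labels) and their use of polynomial derivative bounds. Their noise surrounds the clean points, and their learner fits a single function. Here the noise is linearly separated from the clean points, and the learner has a second function meant to remove it.

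In this paper, we show that the second function fails to do so. The main new tool is a convex-order inequality that holds for every rejector and every convex loss. For classifier margin $\rho$ and rejector margin $\rho'$, let

$$\Delta=\frac1{\sqrt{\rho'}}\log\Big(1+\frac{\sqrt{\rho'}}{\rho}\Big).\tag{1}$$

Algorithms of the CDM form with dot-product kernels need $e^{\Omega(\Delta)}$ examples, and $e^{O(\Delta)}$ suffice when $\rho\le\sqrt{\rho'}$. For $\rho=\rho'=\gamma$ and a small constant excess loss, our results are as follows.

| Algorithm | Examples |
|---|---|
| Non-convex minimization over linear pairs | $O(1/\gamma^2)$ |
| Kernel perceptron of Section 4 | $(1/\gamma)^{O(\log(1/\gamma))}$ |
| Best convex kernel algorithm (Section 2.1) | $(1/\gamma)^{\Theta(1/\sqrt\gamma)}$ |

Section 2 defines the model and the algorithms. Section 3 proves the lower bound and states a weaker one for arbitrary bounded kernels. Section 4 presents the perceptron, and Section 5 gives the matching convex upper bound.

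## 2 Learning problem

Let $\mathcal X$ be the unit sphere of $\ell_2$, fix a cost $c\in(0,\frac12)$, and set $\operatorname{sgn}(0)=1$. The expected rejection loss of $(h,r)$ under a distribution $\mathcal D$ on $\mathcal X\times\{-1,+1\}$ is

$$R(h,r)=\mathbb E\big[1_{y\ne\operatorname{sgn}h(x)}1_{r(x)>0}+c\,1_{r(x)\le0}\big].$$

We write $R^*$ for its infimum over measurable pairs, $F(x)=\mathbb E[y\mid x]$, and $\widehat{\mathbb E}$ for the average over an i.i.d. sample of size $m$.

Throughout, $0<\rho,\rho'\le1/100$. We say that $\mathcal D\in\mathcal P(\rho,\rho')$ if there are unit vectors $w^*,u^*$ such that almost every example is of one of two kinds:

- *clean:* $u^*\cdot x\ge\rho'$ and $y\,w^*\cdot x\ge\rho$;
- *noisy:* $u^*\cdot x\le-\rho'$ and $F(x)=0$.

The linear pair $(w^*\cdot x,u^*\cdot x)$ is then Bayes optimal, and $R^*=c\,\mathbb P[\text{noisy}]$. This is the synthetic scenario of CDM with margins added, and with any angle allowed between the two boundaries.

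### 2.1 Convex kernel algorithms

A *convex kernel algorithm* selects a convex function $\phi\colon\mathbb R^2\to\mathbb R$, kernels $K,K'$ with feature maps $\Phi,\Phi'$, and $\lambda,\lambda'>0$. With $h=w\cdot\Phi+b$ and $r=u\cdot\Phi'+b'$, it computes a solution of

$$\min_{w,u,b,b'}\ \lambda\|w\|^2+\lambda'\|u\|^2+\widehat{\mathbb E}\big[\phi(yh(x),r(x))\big].\tag{2}$$

It predicts with $\operatorname{sgn}h$ and may reject by any rule, which need not be the sign of $r$.

Except in Section 3.4, the kernels are *dot-product kernels*: $K(x,x')=\sum_{j\ge0}a_j(x\cdot x')^j$ with $a_j\ge0$ and $\sum_ja_j<\infty$. On $\mathcal X$, these include the polynomial and Gaussian kernels used by CDM. Both of their CHR algorithms have the form (2). For example, their Max Hinge loss is

$$\phi(p,q)=\max\big(1+\tfrac\alpha2(q-p),\,c(1-\beta q),\,0\big).$$

Taking $\phi$ independent of $q$ gives the double hinge algorithm in penalized form. It also gives two-stage algorithms that train a kernel classifier and then fit an arbitrary rejector.

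## 3 Theoretical analysis

We begin by checking that the problem is statistically easy. We then derive a constraint obeyed by all convex surrogates and use it to prove the lower bounds. Standard facts about Rademacher complexity can be found in Mohri et al. [2012].

### 3.1 Generalization bound

**Proposition 1** *Let $\theta(t)=\min(1,\max(0,1-t))$ and*

$$\ell=\theta\big(\max(yh(x)/\rho,\,-r(x)/\rho')\big)+c\,\theta(r(x)/\rho').$$

*For $\mathcal D\in\mathcal P(\rho,\rho')$, a minimizer of $\widehat{\mathbb E}[\ell]$ over linear $h,r$ of norm at most one satisfies $\mathbb E[R(h,r)]-R^*\le(2/\rho+3/\rho')/\sqrt m$.*

*Proof* The loss $\ell$ dominates the rejection loss and equals it at the Bayes pair. The Rademacher complexity of a pointwise maximum is at most the sum of the two complexities. By contraction, the loss class therefore has complexity at most $(1/\rho+(1+c)/\rho')/\sqrt m$. Symmetrization gives the claim. □

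This routine bound is essentially the analysis of CDM, stopped before their convex relaxation.

### 3.2 Convex surrogate losses

**Lemma 2** *Let $(x,y)$ have any finitely supported distribution with $\mu=\mathbb E[y]>0$, and let $h,r$ be any real functions of $x$. Put $h_0=\mathbb E[yh]/\mu$ and $r_0=\mathbb E[r]$. If*

$$\mathbb E\big[(1-|F|)\,|h|\big]\ \ge\ (1+1/\mu)\,\big|\mathbb E[yh]\big|,\tag{3}$$

*then $\mathbb E[\phi(yh,r)]\ge\mathbb E[\phi(yh_0,r_0)]$ for every convex $\phi\colon\mathbb R^2\to\mathbb R$.*

*Proof* Let $V$ be the left-hand side of (3). On the support of the distribution, define

$$\xi(x,y)=y\operatorname{sgn}(h(x))\,\frac{1-|F(x)|}{1+yF(x)}.$$

Since $\mathbb P[y\mid x]=(1+yF(x))/2$, we have $|\xi|\le1$, $\mathbb E[\xi\mid x]=0$ and $\mathbb E[\xi yh]=V$.

Condition (3) says that $V\ge(1+\mu)|h_0|$. We can therefore choose $\tau$ with $|\tau|\le1-\mu$ and $\tau V=(1-\mu^2)h_0$. The weights $\alpha_\pm=\frac12\big(1\pm(\mu+\tau\xi)\big)$ are nonnegative and sum to one. They satisfy

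$$\mathbb E[\alpha_\pm]=\tfrac{1\pm\mu}2,\qquad \mathbb E[\alpha_\pm r]=\tfrac{1\pm\mu}2\,r_0,$$

$$\mathbb E[\alpha_\pm yh]=\tfrac12\big((1\pm\mu)\mu h_0\pm(1-\mu^2)h_0\big)=\pm\tfrac{1\pm\mu}2\,h_0.$$

Jensen's inequality, applied under each weighting, gives

$$\mathbb E[\phi(yh,r)]\ge\tfrac{1+\mu}2\phi(h_0,r_0)+\tfrac{1-\mu}2\phi(-h_0,r_0)=\mathbb E[\phi(yh_0,r_0)].\qquad\square$$

The rejection loss ignores the value of $h$ on rejected points, but the lemma shows that no convex surrogate can. If $|h|$ on the noisy region is large compared with the average margin, a constant pair does at least as well. This remains true when $r$ identifies the noisy region exactly.

### 3.3 Sample complexity lower bound

**Theorem 3** *There is an absolute constant $m_0$ such that the following holds whenever $m_0\le m\le e^{\Delta/11000}$. There is a distribution $\mathcal D\in\mathcal P(\rho,\rho')$, supported in dimension $50m^2+3$, for which with probability at least $9/10$ over the sample, every solution of (2) satisfies*

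$$\inf_{\tilde r\ \mathrm{measurable}}R(h,\tilde r)\ \ge\ R^*+c/7.$$

*This holds simultaneously for all convex $\phi$, all dot-product kernels $K,K'$, and all $\lambda,\lambda'>0$.*

*Proof* Let $n=\lceil\log_2(120\sqrt m)\rceil$. For $m_0$ large, $n\le\log m\le\Delta/11000$. Set

$$z_\pm=(\pm3\rho,3\rho'),\qquad Q=[-\tfrac18,\tfrac18]\times[-\tfrac18,-3\rho'].$$

Lemma 4 below provides $J\le(n+1)^2$ distinct points $z_j\in Q$ and reals $\nu_j$, with $0<\|\nu\|_1\le1/200$, such that

$$P(z_+)-P(z_-)=\sum_j\nu_jP(z_j)\quad\text{for all polynomials $P$ of degree at most $n$.}\tag{4}$$

Put $\pi_j=\frac1{4J}+\frac{|\nu_j|}{4\|\nu\|_1}$. Then $\sum_j\pi_j=\frac12$ and $|\nu_j|\le\pi_j/50$.

*The distribution.* Let $(z,y)$ equal $(z_+,+1)$ with probability $\frac13$ and $(z_-,-1)$ with probability $\frac16$. Let it equal each of $(z_j,+1)$ and $(z_j,-1)$ with probability $\pi_j/2$. Draw an independent uniform index $I\in\{1,\dots,50m^2\}$ and set

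$$x=\big(\sigma(z),\tfrac{\sqrt3}2e_I\big),\qquad\sigma(s,t)=\Big(s,\,t,\,\sqrt{\tfrac14-s^2-t^2}\Big).$$

This distribution lies in $\mathcal P(\rho,\rho')$, with the first two coordinate vectors as $w^*$ and $u^*$.

Consider the event that:

- the $m$ sampled indices are distinct;
- $\mu:=\widehat{\mathbb E}[y]\ge\frac18$;
- each pair $(z_j,y)$ occurs between $0.98\,m\pi_j/2$ and $1.02\,m\pi_j/2$ times.

By the union, Hoeffding and Chernoff bounds, this event fails with probability at most $\frac1{100}+e^{-m/1152}+4Je^{-m/(60000J)}$. This is below $\frac1{10}$ for $m_0$ large. Fix a sample in the event and a solution of (2).

*Reduction to the plane.* Let $\Psi(z)=(\sqrt{a_j}\,\sigma(z)^{\otimes j})_{j\ge0}$ and $\kappa=\sum_ja_j(1-4^{-j})$. Define $\Psi',\kappa'$ from $K'$ in the same way. On any set of points with distinct indices, $K$ has the same Gram matrix as the feature map $(\Psi(z),\sqrt\kappa\,e_I)$.

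The weights of a solution lie in the span of the training features. We may therefore use this feature map for the sample together with any one test point whose index is unseen. Write $v,v'$ for the components of $w,u$ that multiply $\Psi,\Psi'$, and let

$$g=v\cdot\Psi+b,\qquad g'=v'\cdot\Psi'+b'.$$

At a test point with an unseen index, $h(x)=g(z)$. Each remaining coordinate of $w$ or $u$ affects at most one training point. Minimizing over these coordinates shows that $(v,v',b,b')$ minimizes

$$\lambda\|v\|^2+\lambda'\|v'\|^2+\widehat{\mathbb E}\big[\psi(yg(z),g'(z))\big],\tag{5}$$

where

$$\psi(p,q)=\min_{\varepsilon,\varepsilon'}\ \phi\big(p+\sqrt\kappa\,\varepsilon,\,q+\sqrt{\kappa'}\varepsilon'\big)+m\lambda\varepsilon^2+m\lambda'\varepsilon'^2.$$

The minimum is attained because $\phi$ has an affine minorant, and $\psi$ is finite and convex.

We claim that $\operatorname{sgn}g(z_+)=\operatorname{sgn}g(z_-)$. This is clear if $g$ is constant, so assume $v\ne0$ and $\kappa>0$. Define

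$$\bar p=\widehat{\mathbb E}[yg],\qquad\bar q=\widehat{\mathbb E}[g'],\qquad h_0=\bar p/\mu,\qquad U=\sum_j\pi_j|g(z_j)|.$$

We compare the solution with the constant pair $(h_0,\bar q)$ in two ways.

*First comparison.* The constant pair pays no penalty in (5), whereas $\lambda\|v\|^2>0$. By Lemma 2, applied to $\psi$ and the empirical distribution of $(z,y)$, condition (3) must fail. Its left-hand side is at least $0.98\,U$, and $1+1/\mu\le9$. Hence

$$\bar p\ne0\qquad\text{and}\qquad U\le10|\bar p|.\tag{6}$$

*Second comparison.* Take the minimizing $(\varepsilon,\varepsilon')$ at $(\bar p,\bar q)$ and replace $\varepsilon$ by $\varepsilon-\tau/\sqrt\kappa$. This shows that for some $\beta$ and all $\tau$,

$$\psi(\bar p+\tau,\bar q)\le\psi(\bar p,\bar q)+\beta\tau+m\lambda\tau^2/\kappa.$$

The variable $\tau=yh_0-\bar p$ has empirical mean zero and second moment at most $h_0^2$. So the value of (5) at the constant pair is at most $\psi(\bar p,\bar q)+m\lambda h_0^2/\kappa$. By Jensen's inequality, its value at the solution is at least $\psi(\bar p,\bar q)+\lambda\|v\|^2$. Therefore

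$$\sqrt\kappa\,\|v\|\le\sqrt m\,|h_0|\le8\sqrt m\,|\bar p|.\tag{7}$$

*Polynomial approximation.* Fix $z\in[-\frac18,\frac18]^2$. For complex $|\zeta|\le2$ we have $|\zeta|^2\|z\|^2\le\frac18$. Thus $\sigma(\zeta z)$ is analytic in $\zeta$, with squared Hermitian norm at most $\frac18+\frac38=\frac12$. By Cauchy–Schwarz, the terms of $g(\zeta z)$ with $j\ge1$ have total modulus at most

$$\|v\|\Big(\sum_{j\ge1}a_j2^{-j}\Big)^{1/2}\le\sqrt\kappa\,\|v\|.$$

By Cauchy's estimates, the coefficient of $\zeta^l$, for $l\ge1$, is at most $2^{-l}\sqrt\kappa\|v\|$ in modulus. So on $[-\frac18,\frac18]^2$, the function $g$ is within $2^{-n}\sqrt\kappa\|v\|$ of its degree-$n$ Taylor polynomial at the origin. Combining this with (4), (6) and (7) gives

$$|g(z_+)-g(z_-)|\le\frac U{50}+3\cdot2^{-n}\sqrt\kappa\,\|v\|\le\tfrac25|\bar p|.$$

Suppose that $g(z_+)$ and $g(z_-)$ had different signs. Then both would be at most $\frac25|\bar p|$ in absolute value, so the clean examples would contribute at most $\frac25|\bar p|$ to $|\bar p|$. The labels at each $z_j$ are nearly balanced, so the noisy examples contribute at most $U/50\le\frac15|\bar p|$. This gives $|\bar p|\le\frac35|\bar p|$, contradicting (6), and the claim follows.

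Consequently, $h$ misclassifies a set of clean points of probability at least $\frac16(1-\frac1{50m})\ge\frac17$. With any rejector, each such point costs at least $c$, while the Bayes pair pays nothing there. At every other point the Bayes pair minimizes the conditional loss. □

The proof used the following lemma, which is established in Appendix A.

**Lemma 4** *For each integer $1\le n\le\Delta/11000$, there are $J\le(n+1)^2$ distinct points $z_j\in Q$ and reals $\nu_j$ with $0<\|\nu\|_1\le1/200$ that satisfy (4).*

The event in Theorem 3 does not depend on the loss, the kernels or the regularization parameters. Choosing them by validation, or with full knowledge of $\mathcal D$, therefore does not help. The theorem also covers solutions that fit every training label.

### 3.4 Margin bounds for arbitrary kernels

For kernels with no symmetry we obtain a weaker conclusion, concerning margins. It holds with unlimited data and in polynomial dimension. The proof is in Appendix B.

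**Theorem 5** *Let $1\le n\le\Delta/11000$ be an integer and let $d\ge9n/\min(\rho,\rho')^2$ be even. Let $K,K'$ be any positive semidefinite kernels on $\{\pm1/\sqrt d\}^d$ with $K(x,x)\le1$, and let $\lambda,\lambda'>0$. Let $\phi\ge0$ be convex, with $\phi(p,q)+\phi(-p,q)\to\infty$ as $|p|+|q|\to\infty$.*

*Then there is a distribution $\mathcal D\in\mathcal P(\rho,\rho')$ on this cube such that (2), with $\mathbb E_{\mathcal D}$ in place of $\widehat{\mathbb E}$, has a solution satisfying*

$$\mathbb P\big[x\text{ is clean and }yh(x)\le2^{4-n}\|w\|\big]\ge1/20.$$

The Max Hinge and Plus Hinge losses of CDM satisfy these assumptions. Their minimizers can thus have normalized margin at most $e^{-\Omega(\Delta)}$ on a constant fraction of the clean points, although a linear function has margin $\rho$ on all of them.

## 4 Algorithms for kernel-based hypotheses

We now show that two kernel-based functions can be trained far faster outside the form (2). We use the kernel $K_0(x,x')=1/(2-x\cdot x')$ of Shalev-Shwartz et al. [2011]. It has $a_j=2^{-j-1}$ and $K_0(x,x)=1$. By the triangle inequality, its Hilbert norm satisfies

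$$\Big\|\sum_{i,j}c_{ij}(w^*\cdot x)^i(u^*\cdot x)^j\Big\|\le\sqrt2\sum_{i,j}|c_{ij}|\,2^{(i+j)/2}.\tag{8}$$

The algorithm rejects when $|h|+r\le0$, so $-r$ acts as a learned confidence threshold. It starts from $h=r=0$ and processes each example $(x,y)$ as follows.

1. If $|h(x)|+r(x)>0$, set $\hat y=\tau=\operatorname{sgn}h(x)$.
2. Otherwise set $\hat y=0$ and choose $\tau\in[-1,1]$ with $h(x)+\tau r(x)=0$.
3. Add $(y-\hat y)K_0(x,\cdot)$ to $h$, and add $\tau(y-\hat y)K_0(x,\cdot)$ to $r$.

It returns the pair $(h,|h|+r)$ held at the start of a uniformly random round, using $O(m^2)$ kernel evaluations in total. The choice of $\tau$, which cancels the first-order growth of the norm, is adapted from defensive forecasting [Vovk, 2007].

**Theorem 6** *Let $\gamma=\min(\rho,\rho')$. For every $\mathcal D\in\mathcal P(\rho,\rho')$, the expected excess loss of this algorithm is at most $W\sqrt{8/m}$, where $W=(1/\gamma)^{O(\log(1/\gamma))}$. For the distributions constructed in Theorem 3, one can take $W=O(1/(\rho\rho'))$.*

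*Proof* Suppose that $f_+,f_-$ have norm at most $W$ and that, almost surely, $f_\pm\ge1$ where $F=\pm1$ and $f_\pm\le-1$ elsewhere. Put $h^\circ=(f_+-f_-)/2$ and $r^\circ=(f_++f_-)/2$. Then $\|h^\circ\|^2+\|r^\circ\|^2\le W^2$ and

$$h^\circ+\tau r^\circ=\tfrac{1+\tau}2f_+-\tfrac{1-\tau}2f_-.$$

Checking the three values of $\hat y$ shows that in every round,

$$(y-\hat y)\big(h(x)+\tau r(x)\big)\le0,\qquad(F(x)-\hat y)\big(h^\circ(x)+\tau r^\circ(x)\big)\ge|F(x)-\hat y|.$$

By the first inequality, $\|h\|^2+\|r\|^2$ grows by at most $(y-\hat y)^2(1+\tau^2)\le8$ per round. The values $\hat y$ and $\tau$ do not depend on the current label. So, by the second inequality, $\langle h,h^\circ\rangle+\langle r,r^\circ\rangle$ grows in expectation by at least $\mathbb E|F(x)-\hat y|$. Cauchy–Schwarz then gives

$$\sum_{i=1}^m\mathbb E|F(x_i)-\hat y_i|\le W\sqrt{8m}.$$

The conditional excess loss of the decision $\hat y$ is at most $|F(x)-\hat y|$, which proves the bound. It remains to construct $f_\pm$.

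For general $\mathcal D$, we use the construction of Beigel et al. [1995], applied to margin halfspaces by Klivans and Servedio [2008]. Let $k=\lceil\log_2(1/\gamma)\rceil$ and $P(t)=\prod_{i=0}^k(t+2^{-i})^2$. For $t\in[\gamma,1]$, some $2^{-i}$ lies in $[t/2,t]$, so $0\le P(-t)\le P(t)/9$. For all $t\ge0$, we have $P(t)\ge P(0)=2^{-k(k+1)}$. Define

$$f(s,t)=P(s)P(t)-P(-s)P(t)-P(s)P(-t)-P(-s)P(-t).$$

On $[-1,1]^2$, this is at least $P(0)^2/2$ when $\min(s,t)\ge\gamma$, and at most $-P(0)^2/2$ when $\min(s,t)\le-\gamma$. Hence $f_\pm(x)=2f(\pm w^*\cdot x,u^*\cdot x)/P(0)^2$ satisfy the required inequalities. By (8), their norms are $2^{O(k^2)}$.

For the distributions of Theorem 3, take

$$f_\pm(x)=\frac{u^*\cdot x-3\rho'\pm6\rho'\,w^*\cdot x}{18\rho\rho'}.\qquad\square$$

The distributions that defeat every convex kernel algorithm are therefore learned with polynomially many examples and kernel evaluations by an algorithm that itself uses a dot-product kernel.

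## 5 Confidence-based rejection algorithms

We match Theorem 3 without learning a rejector. The loss is a variant of the double hinge of Bartlett and Wegkamp [2008], with shifted breakpoints:

$$\phi(p)=\max(0,2-p)+\max(0,-1-p).$$

We solve (2) with this loss and the kernel $K_0$, and reject when $|h(x)|\le\frac32$. We select a solution with $|b|\le\|w\|+2$. One exists because clipping $b$ to this range does not increase any term. The analysis follows the scheme of Shalev-Shwartz et al. [2011] and Birnbaum and Shalev-Shwartz [2012], with a new comparison function.

**Theorem 7** *Let $\rho\le\sqrt{\rho'}$, $\epsilon\in(0,1)$ and $\lambda=\epsilon e^{-40\Delta}/4$. There is an absolute constant $C$ such that, for $m\ge Ce^{40\Delta}/\epsilon^3$, this algorithm has expected excess loss at most $\epsilon$ on every $\mathcal D\in\mathcal P(\rho,\rho')$.*

*Proof* Let $n=\log(10\sqrt{\rho'}/\rho)/\sqrt{\rho'}$, so that $1/\sqrt{\rho'}\le n\le4\Delta$. Define

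$$A(s)=\int_0^s\Big(\frac{\sin a}a\Big)^2da,\qquad G(t)=\sum_{j\ge0}\frac{n^{2j}(t+\rho')^j}{(2j)!},\qquad g(x)=\frac2\pi A(n\,w^*\cdot x)\,G(u^*\cdot x).$$

The function $A$ is odd and increasing, with $|A|\le\pi/2$ and $A(s)\ge0.7\min(s,1)$ for $s\ge0$. For $t\le-\rho'$ we have $G(t)=\cos(n\sqrt{-t-\rho'})$, so $|g|\le1$ on noisy points. For $t\ge\rho'$ we have $G(t)=\cosh(n\sqrt{t+\rho'})\ge5\sqrt{\rho'}/\rho$. So on clean points,

$$yg(x)\ge\frac2\pi\cdot\frac{0.7\rho}{\sqrt{\rho'}}\cdot\frac{5\sqrt{\rho'}}\rho\ge2.$$

The power series of $A$ is majorized by that of $\int_0^s(\sinh a/a)^2da$, which is at most $e^{2s}/2$ for $s\ge0$. By (8),

$$\|g\|\le e^{2\sqrt2\,n}\cosh\Big(n\sqrt{\sqrt2+\rho'}\Big)\le e^{5n}\le e^{20\Delta}.$$

Next we compare the two losses pointwise. At a clean point, $\phi(yg)=0$, and a wrong decision forces $\phi(yh)\ge\frac12$. At a noisy point, the conditional surrogate loss $\frac12(\phi(h)+\phi(-h))$ equals $2$ when $|h|\le1$ and is at least $2+(|h|-1)/2$ otherwise. Accepting such a point therefore adds at least $\frac14$ to the surrogate loss and at most $\frac12$ to the rejection loss. Hence

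$$R\big(h,|h|-\tfrac32\big)-R^*\le2\big(\mathbb E[\phi(yh)]-\mathbb E[\phi(yg)]\big).\tag{9}$$

Comparison with the zero function gives $\|w\|\le\Lambda:=\sqrt{2/\lambda}$. Since $\phi$ is $2$-Lipschitz and $|b|\le\Lambda+2$, the expected generalization gap is at most $8(\Lambda+1)/\sqrt m$. Comparison with $g$ gives $\widehat{\mathbb E}[\phi(yh)]\le\widehat{\mathbb E}[\phi(yg)]+\epsilon/4$. The right-hand side of (9) thus has expectation at most $\epsilon/2+16(\Lambda+1)/\sqrt m$, which is at most $\epsilon$ for $C$ large. □

**Corollary 8** *Fix $c$. Let $m^*$ be the least sample size at which some convex kernel algorithm with dot-product kernels has expected excess loss at most $c/10$ on all of $\mathcal P(\rho,\rho')$. Then $\log m^*=\Omega(\Delta)$. If $\rho\le\sqrt{\rho'}$, then $\log m^*=\Theta(\Delta)$.*

*Proof* The upper bound is Theorem 7. Theorem 3 excludes all $m$ with $m_0\le m\le e^{\Delta/11000}$, since $\frac9{10}\cdot\frac c7>\frac c{10}$.

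To exclude small samples, let $k=\lfloor1/(2\rho^2)\rfloor$. Consider the uniform distribution on the points $(e_0+e_i)/\sqrt2$, $1\le i\le k$, with a uniformly random labeling $(y_i)$. Every labeling lies in the model, with $u^*=e_0$ and $w^*=\sum_iy_ie_i/\sqrt k$. An unseen point costs any algorithm at least $c$ on average, so $m^*>k/2$.

If $k/2\ge m_0$, it follows that $m^*>e^{\Delta/11000}$. Otherwise $\Delta\le1/\rho$ is bounded by an absolute constant, and the claim follows from $m^*\ge2$. □

For $\rho\le\sqrt{\rho'}$, a separate rejector thus improves the worst-case sample complexity of these algorithms by at most a constant factor in the exponent.

## 6 Conclusion

We studied learning with rejection when the Bayes pair is linear, the accepted labels are exact, and the rejected labels are pure noise. A convex function of $(yh,r)$ cannot disregard the classifier on the rejected region. With dot-product kernels and equal margins, this raises the sample complexity from $O(1/\gamma^2)$ to $(1/\gamma)^{\Theta(1/\sqrt\gamma)}$, while a perceptron achieves a quasi-polynomial bound.

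The lower bounds rely on the unpenalized offsets in (2) and on the label entering the loss only through $yh$. We have not proved them without these features, and for general kernels we have only the margin statement of Theorem 5. The exact exponent for $\rho\gg\sqrt{\rho'}$ is left open, as is the existence of a polynomial-time algorithm for the whole model.

## Appendix A Proof of Lemma 4

We use two classical inequalities for univariate polynomials $p$ of degree at most $n$ [Borwein and Erdélyi, 1995].

- *Bernstein:* $|p'(s)|\le n(a^2-s^2)^{-1/2}\max_{[-a,a]}|p|$ for $|s|<a$.
- *Chebyshev:* $|p(1+\delta)|\le T_n(1+\delta)\max_{[-1,1]}|p|$ for $\delta\ge0$. Here $T_n$ is the Chebyshev polynomial, and $T_n(1+\delta)\le e^{n\sqrt{2\delta}}$.

Let $P$ be bivariate of degree at most $n$. Apply the second inequality in the variable $t$, rescaling $[-\frac18,-3\rho']$ to $[-1,1]$. The point $3\rho'$ maps to $1+\delta$ with $\delta=12\rho'/(\frac18-3\rho')\le128\rho'$. Hence

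$$|P(s,3\rho')|\le e^{16n\sqrt{\rho'}}\max_Q|P|\qquad\text{for }|s|\le\tfrac18.$$

For $|s|\le3\rho$ we have $(\frac1{64}-s^2)^{-1/2}\le9$. The first inequality then yields

$$|P(z_+)-P(z_-)|\le M\max_Q|P|,\qquad M=54\rho n\,e^{16n\sqrt{\rho'}}.$$

With $\tau=n\sqrt{\rho'}$, the assumption on $n$ gives

$$200M=\frac\rho{\sqrt{\rho'}}\,10800\,\tau e^{16\tau}\le\frac\rho{\sqrt{\rho'}}\big(e^{10816\tau}-1\big)\le1.$$

By the separation theorem, the functional $P\mapsto P(z_+)-P(z_-)$ lies in the compact convex hull of the functionals $P\mapsto\pm MP(z)$, $z\in Q$. By Carathéodory's theorem, at most $\binom{n+2}2+1\le(n+1)^2$ of these are needed. Merging repeated points gives (4) with $\|\nu\|_1\le M$. Taking $P(s,t)=s$ shows that $\nu\ne0$. □

## Appendix B Proof of Theorem 5

Take $z_\pm,z_j,\nu_j,\pi_j$ as in Section 3.3, for the given $n$. Let $\gamma=\min(\rho,\rho')$. As in Daniely et al. [2014], we average over the position of the target.

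*The components.* For $z=(s,t)$, let $\xi\in\{\pm1\}^d$ have independent coordinates, with mean $s$ in the first half and mean $t$ in the second. For a sign vector $\eta$, set $x=(\eta_i\xi_i)_{i\le d}/\sqrt d$. Expanding $\Phi$ in the characters $\chi_S$ of the cube gives

$$\mathbb E[\Phi(x)]=\sum_S\widehat\Phi_S\,\chi_S(\eta)\,s^{|S_1|}t^{|S_2|},\qquad\sum_S\|\widehat\Phi_S\|^2\le1,$$

where $S_1,S_2$ are the parts of $S$ in the two halves.

The functional $\delta_{z_+}-\delta_{z_-}-\sum_j\nu_j\delta_{z_j}$ vanishes on monomials of degree at most $n$. On all other monomials it is at most $3\cdot8^{-n}\le2^{-n}$ in absolute value. By Parseval's identity over $\eta$, we can fix $\eta$ so that this functional maps $z\mapsto\mathbb E[\Phi(x)]$ to a vector of norm at most $2^{-n}$.

Let $P_z$ be the law of $x$ conditioned on both half-averages of $\xi$ being within $\gamma$ of their means. By Hoeffding's inequality, the discarded mass is at most $4e^{-d\gamma^2/4}\le2^{-n}$. Conditioning thus moves each mean feature vector by at most $2\cdot2^{-n}$. Since the functional also annihilates constants, every $h=w\cdot\Phi+b$ satisfies

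$$\mathbb E_{P_{z_+}}[h]-\mathbb E_{P_{z_-}}[h]\le\frac U{50}+6\cdot2^{-n}\|w\|,\qquad U=\sum_j\pi_j\,\mathbb E_{P_{z_j}}|h|.\tag{10}$$

*The distribution.* Label the support of $P_{z_\pm}$ by $\pm1$, and let $\omega$ be any distribution on these labeled points. Define

$$\mathcal D_\omega=0.3\,P_{z_+}+0.15\,P_{z_-}+0.05\,\omega+\sum_j\pi_jP_{z_j},$$

where the last components carry uniformly random labels. Taking $w^*,u^*$ to be the normalized halves of $\eta$ shows that $\mathcal D_\omega\in\mathcal P(\rho,\rho')$. Moreover, $\mathbb E[y]\ge0.1$.

We may restrict $w,u$ to the finite-dimensional spans of the features. The penalties and the noisy components form a coercive function that does not depend on $\omega$. The other terms are nonnegative, and the objective at zero is $\phi(0,0)$. Hence solutions exist for every $\omega$, and all of them lie in one fixed ball.

Consider the correspondence that sends $(\omega,(w,u,b,b'))$ to the product of two sets: the distributions supported on the clean points that minimize $yh(x)$, and the solutions for $\mathcal D_\omega$. It has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem. At the fixed point, let $\tau$ be the least value of $yh(x)$ over clean points. This value is attained with probability at least $0.05$.

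*The margin.* If $\tau\le0$, we are done. Otherwise $h$ takes both signs, so $w\ne0$, and $\bar p:=\mathbb E[yh]\ge\tau/2>0$. As in the first comparison of Section 3.3, Lemma 2 forces $U\le11\bar p$. All clean margins are positive and $\omega$ sits on the smallest of them. So (10) gives

$$\bar p\le\mathbb E_{P_{z_+}}[h]-\mathbb E_{P_{z_-}}[h]\le0.22\,\bar p+6\cdot2^{-n}\|w\|.$$

Therefore $\tau\le2\bar p\le2^{4-n}\|w\|$. □
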